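# A PARAMETRIC METHOD FOR RANDOMLY PERTURBED SEMI-DEFINITE QUADRATIC PROGRAMS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grigoriadis and Ritter proved that their parametric method for semi-definite quadratic programs is finite. This paper bounds the expected number of pivots of a version which makes two parametric runs in random directions. The program has normalized data, $n$ variables and $m$ constraints, $n$ of which are sign constraints. All constraints, the sign constraints included, receive Gaussian noise of standard deviation $\sigma$, at most a small constant times $(n\log m)^{-1/2}$. The linear cost receives noise of standard deviation $\eta\le\sigma$. The Hessian is not perturbed and may be singular.

The method finds an exact optimum of the perturbed program, or a certificate that none exists, in an expected number
$$O\big(\nu^{1/2}\,n^{5/4}\,\sigma^{-1/2}\log^{7/4}(m/\eta)\big)$$
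of pivots. Here $\nu\le n+1$ counts the orders of magnitude in the spectrum of the Hessian. Thus the number of constraints enters only through its logarithm, and the bound is polynomial however ill-conditioned the Hessian is. The result rests on a bound for the length of parametric paths, in which the exponent of $\nu$ is shown to be best possible. Bounds for post-optimality analysis of the linear cost are also given.

## 1. INTRODUCTION

The problem studied here is the quadratic program (QP):

Maximize
$$Q(x)=c'x-\tfrac12x'Cx \tag{1.1.1}$$
subject to
$$Ax\le b. \tag{1.1.2}$$
The matrix $C$ is symmetric, positive semi-definite and of order $n$. The matrix $A$ has $m$ rows, among which the sign constraints on the variables are counted.

Grigoriadis and Ritter [13] solve QP by moving $b$ and $c$ along a line and following the optimal solution with pivots on a basis of order at most $2n+1$. They designed the method for $m$ much larger than $n$. Their Theorem 3 says that it stops after finitely many steps, with an optimal solution or with the knowledge that there is none. Related methods are those of Lemke [17], Best [4], and Ferreau, Bock and Diehl [10]. In the worst case a parametric path has exponentially many pieces [20, 11]. QP can be solved in polynomial time by other means [16], and linear programs even in strongly polynomial time (a result of OpenAI, see [19]). Those algorithms do not bound the length of the path.

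Probabilistic bounds are known mainly for linear programs. Average-case results are due to Borgwardt [5], Adler and Megiddo [1] and Todd [23]. Todd also treats sign-invariant complementarity problems, with a bound quadratic in their order. Spielman and Teng [22] introduced smoothed analysis, in which Gaussian noise of size $\sigma$ is added to arbitrary data, and Vershynin [24] made the dependence on $m$ polylogarithmic. After improvements in [8, 14], Bach and Huiberts [3] obtained $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m)$ pivots for small $\sigma$. They also showed that the exponent of $\sigma$ is optimal for simplex methods if the dependence on $m$ is to remain polylogarithmic. For quadratic objectives, Li and Singer [18] and Sharma [21] give smoothed bounds for the Lasso path. These perturb the design matrix, and hence the Hessian, and are polynomial in both of its dimensions. To our knowledge, no smoothed pivot bound polylogarithmic in $m$ has been published for general semi-definite programs of the form (1.1).

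This paper proves such a bound. Under the perturbation model of section 2, the two-run method of section 3 makes at most
$$K\,\nu^{1/2}n^{5/4}\sigma^{-1/2}\log^{7/4}(m/\eta) \tag{1.2}$$
pivots in expectation (Theorem 4), where $K$ is an absolute constant. The power of $n$ is at most $7/4$ for every $C$ of norm at most one. It is $5/4$ if the positive eigenvalues of $C$ differ by a factor polynomial in $m/\eta$. Unlike [3], the model contains sign constraints and perturbs $c$, although $\eta$ enters only through its logarithm.

The underlying estimate, Theorem 1, concerns the number of breakpoints of a random parametric path. Theorem 3 shows that its factor $\nu^{1/2}$ reflects a real difference between quadratic and linear programs. In a range of parameters where every linear program has at most about $n^{3/2}$ expected breakpoints, a quadratic program can have about $n^2$. This lower bound concerns Theorem 1. No lower bound is claimed for the complete algorithm, and nothing is claimed for the deterministic directions used in [13].

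Several ideas are borrowed.

- The random auxiliary objective comes from [15, 7, 3].
- Balancing multipliers against slacks to gain a square root comes from [14, 3, 2].
- Treating the right hand side parameter as an extra variable comes from [22, 24].
- Deleting one constraint at a time is familiar from sampling arguments [6, 12].
- Lemma 5 is in the spirit of [9], and the example of Theorem 3 imitates the dimension-by-dimension method of [5].

The linear programming proofs count the vertices of a plane polygon, whereas a quadratic path runs through faces of every dimension. Here the polygon is replaced by an inequality which holds at each breakpoint (Lemma 1).

Section 2 gives the model and section 3 the algorithm. Sections 4 and 5 discuss the cost of a pivot and post-optimality analysis. The proofs are in section 6.

## 2. THE PROBLEM

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e$ for a vector of ones, $a_j'$ for the $j$th row of $A$, and $(u)_j$ for the $j$th component of $u$. The components of $b$ and $f$ are written $b_j$ and $f_j$. The letter $K$ denotes a positive absolute constant which may change from one occurrence to the next, while $K_0,K_1,\dots$ are fixed absolute constants. Arithmetic is exact.

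Let $m>n\ge2$. Let $\bar A,\bar b,\bar c$ and the positive semi-definite matrix $C$ be arbitrary, subject to the following normalization. The rows of $(\bar A,\bar b)$ have norm at most 1, the first $n$ of them form $(-I,0)$, and $\|\bar c\|\le1$, $\|C\|\le1$. The data of QP are
$$(A,b)=(\bar A,\bar b)+\sigma(\hat A,\hat b),\qquad c=\bar c+\eta\hat c, \tag{2.1.1}$$
where the entries of $\hat A,\hat b,\hat c$ are independent standard normal variables and
$$0<\eta\le\sigma\le\frac1{K_0\sqrt{n\log m}} \tag{2.1.2}$$
for a sufficiently large $K_0$.

The subscript $0$ will denote the first $n$ rows and the subscript $*$ the remaining ones. Almost surely $A_0$ is non-singular. Taking $b_0-A_0x$ as the variable then puts QP in the form used in [13].

Put $M=m/\eta$ and $L=\log M$. Let $\Lambda$ consist of the number 1 and the positive eigenvalues of $C$. Define $\nu$ as the number of intervals $(M^{-k-1},M^{-k}]$, $k=0,1,\dots$, which meet $\Lambda$. Thus $\nu\le1+\operatorname{rank}C$. If the positive eigenvalues differ by a factor of at most $\kappa$, then also $\nu\le3+(\log\kappa)/L$.

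For vectors $d$ and $f$, the parametric program (PQP) is to maximize $Q(x)+\theta d'x$ subject to $Ax\le b+\theta f$. Its Kuhn-Tucker conditions, which are necessary and sufficient, are
$$Cx+A'u-\theta d=c, \tag{2.2.1}$$
$$Ax+y-\theta f=b, \tag{2.2.2}$$
$$u\ge0,\quad y\ge0,\quad u'y=0. \tag{2.2.3}$$

As in [17], we regard $\theta$ as an unknown. We call PQP *non-degenerate* if $(c,b)$ lies in no proper subspace spanned by columns of (2.2.1)-(2.2.2). This holds almost surely whenever $(c,b)$ has a conditional density given $(A,d,f)$.

At any solution of a non-degenerate PQP, the columns of $\theta$, of $x$ and of the positive components of $(u,y)$ span $\mathbb R^{n+m}$. Hence at most one index $j$ has $(u)_j=(y)_j=0$. A solution with such an index is a *breakpoint*. At a breakpoint the columns just named form a basis. At most $n$ of them belong to $u$, since the columns of $u$ vanish in (2.2.2). Consequently
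$$\text{the number of breakpoints is at most } m(m+1)^n\le m^{3n}. \tag{2.3}$$
There is no breakpoint at $\theta=0$, because there the columns span without that of $\theta$.

Exactly two segments or rays of solutions, called *edges*, leave a breakpoint. On edge 1 the variable $(u)_j$ increases from zero, and on edge 2 the variable $(y)_j$ does. The other zero components of $(u,y)$ remain zero. We denote the directions of the edges by $(\theta_k,x_k,u_k,y_k)$, $k=1,2$, scaled so that $(u_1)_j=(y_2)_j=1$.

## 3. THE ALGORITHM

A *run* starts on an edge which carries solutions for all large values of the parameter, and moves so that the parameter decreases. At each breakpoint it makes one *pivot* and leaves by the other edge. It stops when the parameter reaches zero, or when it enters an unbounded edge on which the parameter is constant.

**Step 0.** Put $\gamma=8\sqrt{\log m}$. Draw $d$ from the Gaussian law with mean $\gamma A_0'e$ and covariance $I$. Independently draw $f=(f_0,f_*)$ with mean $(0,e)$ and covariance $\sigma^2I$. Repeat until
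$$(A_0')^{-1}d\ge e,\qquad f_*>A_*A_0^{-1}f_0. \tag{3.1}$$

**Step 1.** Make a run, with parameter $t$, on the linear program
$$\text{maximize } d'x\quad\text{subject to } Ax\le b+tf. \tag{3.2}$$
By (3.1), the first $n$ constraints form an optimal basis for large $t$. If the run stops at $t>0$, report that QP is infeasible and terminate. Otherwise it ends at a vertex of (1.1.2) with $n$ positive multipliers.

**Step 2.** Make a run on the program
$$\text{maximize } Q(x)+\theta d'x\quad\text{subject to } Ax\le b. \tag{3.3}$$
The vertex found in Step 1 is optimal for large $\theta$. If the run reaches $\theta=0$, report the current $x$ as optimal. Otherwise report that QP is unbounded.

**Remark 3.1**

Each run is the procedure of [13], started from a known optimal basis. A step of that procedure with a non-zero pivot element passes one breakpoint. A zero pivot element signals an edge on which the parameter is constant, and the pair of pivots prescribed in [13] passes the two ends of that edge. The changes made here are the random directions and the separation of the two runs.

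## 4. COMPUTATIONAL ASPECTS

Delete the basic slack columns, together with their rows, from the basis at a breakpoint. The remaining matrix has order at most $2n+1$, as in [13]. A pivot replaces one of its rows or columns, or adds or removes one of each, so its inverse can be updated in $O(n^2)$ operations. The ratio test over all constraints takes $O(mn)$ operations. Apart from Step 0 and one initial inversion per run, the expected work is therefore $O(mn)$ times (1.2).

The algorithm does not use $\nu$, $\eta$ or the eigenvalues of $C$.

## 5. POST OPTIMALITY ANALYSIS

Let $\Delta c$ be a fixed vector with $0<\|\Delta c\|\le1$. Suppose that QP has been solved, and that the optimal solutions for the costs $c+\theta\Delta c$, $0\le\theta\le1$, are wanted as far as they exist. They are obtained by following the edges of PQP with $d=\Delta c$ and $f=0$. The number of pivots is at most the number $N_\Delta$ of breakpoints with $0<\theta<1$.

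Although the direction is no longer random, Theorem 2 gives
$$E\,N_\Delta\le1+KnL\left(\frac{\nu\,\|\Delta c\|}{\sigma\eta}\right)^{1/2} \tag{5.1}$$
under (2.1). For $\eta=\sigma$ and bounded $\nu$, this is $O(n\sigma^{-1}\log(m/\sigma))$.

In a bounded region, $A$ need not be perturbed, so that its sparsity is kept. Let $A$ be fixed with rows of norm at most 1, and let $C$ be any positive semi-definite matrix. Let $b$ and $c$ be independent Gaussian vectors with arbitrary means and covariances $\sigma^2I$ and $\eta^2I$. Then the expected number of breakpoints with $0<\theta<1$ and $\|x\|<R$ is at most
$$Kn\left(\frac{R\,\|\Delta c\|\log m}{\sigma\eta}\right)^{1/2}. \tag{5.2}$$

## 6. THEORETICAL JUSTIFICATION OF THE METHOD

We begin with the geometry of a single breakpoint. Put $s=d'x-f'u$, and let $s_k=d'x_k-f'u_k$ be its rate of change on edge $k$.

**Lemma 1**

*At a breakpoint of a non-degenerate PQP the following hold.*

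*A) $\theta_ks_k=x_k'Cx_k\ge0$ for $k=1,2$. The numbers $\theta_1+s_1$ and $\theta_2+s_2$ are non-zero and have opposite signs.*

*B) If $f=0$, then $|\theta_1s_2|\ge1$.*

Proof: The directions satisfy $Cx_k+A'u_k=\theta_kd$ and $Ax_k+y_k=\theta_kf$. With $c_{kl}=x_k'Cx_l$ these give
$$c_{kl}-u_k'y_l=\theta_k\,d'x_l-\theta_l\,f'u_k. \tag{6.1}$$
Here $u_1'y_2=1$, and the other three products $u_k'y_l$ vanish. Taking $k=l$ gives the first assertion.

Put $P=\theta_1s_2$ and $R=\theta_2s_1$. By (6.1) and the Cauchy-Schwarz inequality,
$$P+R=2c_{12}-1,\qquad PR=c_{11}c_{22}\ge c_{12}^2.$$
If $P$ and $R$ were both non-negative, we would have $P+R\ge2|c_{12}|$. So one of them is negative. Since $\theta_ks_k\ge0$, this proves A.

If $f=0$, then (6.1) gives $P=c_{12}-1$ and $R=c_{12}$. Now $PR\ge c_{12}^2$ forces $c_{12}\le0$, and hence $P\le-1$. ∎

For $f=0$ we attach to each breakpoint the numbers
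$$\alpha=|\theta_1|,\qquad\beta=|d'x_2|,\qquad\text{so that }\alpha\beta\ge1. \tag{6.2}$$
We shall bound the sums of $\alpha$ and of $\beta$ separately. Both bounds use the next lemma.

**Lemma 2**

*Let $\xi$ be normal with standard deviation at least $\sigma_0>0$. For real $t$, $H\ge1$ and $0<\varepsilon\le\sigma_0/H$,*
$$\Pr(|\xi-t|\le\varepsilon)\le K\frac{\varepsilon}{\sigma_0}\Big(H\Pr(\xi>t)+\exp(-H^2/2)\Big).$$

Proof: It suffices to treat a standard normal $\xi$, with density $\varphi$, and $\sigma_0=1$. For $t\le0$ we have $\Pr(\xi>t)\ge1/2$. For $0<t\le H$ the density on the interval is at most $3\varphi(t)$, and Mills' inequality gives $\varphi(t)\le(1+t)\Pr(\xi>t)$. For $t>H$ the density on the interval is at most $3\varphi(H)$. ∎

Lemmas 3 to 5 and Theorem 1 use the following hypothesis, which does not involve sign constraints. The quantities $M,L,\Lambda,\nu$ are defined as in section 2.

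**Assumption G.** *We have $f=0$, $m\ge n\ge2$, $m\ge3$, $0<\eta\le\sigma$, and a number $D$ with $\sqrt n\le D\le1/\sigma$. The matrix $C$ is fixed, with $\|C\|\le1$. The entries of $(A/\sigma,b/\sigma,c/\eta,d)$ are jointly Gaussian with covariance between $I/4$ and $4I$. Finally, $\|Ec\|\le1$ and $\|Ed\|\le D$.*

Write $c_\theta=c+\theta d$ and $\tau(\theta)=(\eta^2+\theta^2)^{1/2}$. Call $\theta>0$ *admissible* if $\theta<6$, or if $c_\theta$ is interior to the cone generated by the $a_j$. This is an open condition on $\theta$.

Let $\mathcal G_1$ be the event that $\|(a_j,b_j)\|\le3$ for all $j$. Let $\mathcal G_2$ be the event that $\|c\|\le3$ and $\|d\|\le D$, and put $\mathcal G=\mathcal G_1\cap\mathcal G_2$.

Three standard facts will be used.

(F1) Suppose a Gaussian vector has covariance at least $\lambda I$. Given its projection on a subspace, its projection on the orthogonal complement is Gaussian with covariance at least $\lambda I$.

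(F2) Almost surely, at every point the rows of the tight constraints are linearly independent, because $b$ has a density given $A$. So at most $n$ constraints are tight, and the multipliers at a given $x$ and $\theta$ are unique.

(F3) Fix a set $X\subseteq\mathbb R^n$ and a function $\phi$ on it. For almost every $p$, the function $p'x+\phi(x)$ has at most one maximizer on $X$. Indeed, every maximizer is a subgradient of the supremum, which is a convex function of $p$ and so is differentiable almost everywhere in its domain.

**Lemma 3**

*Let $S\subseteq\mathbb R^n$ be open. Suppose that for each $j$ and $x\in S$, given all data except $(a_j,b_j)$, the slack $b_j-a_j'x$ has standard deviation at least $\sigma_0$. Suppose also that $|d'x|\le w$ and $|Q(x)|\le\tilde w$ on $S$ whenever $\mathcal G_2$ holds. Then, with sums over the breakpoints having $\theta>0$ and $x\in S$,*
$$E\Big[1_{\mathcal G_2}\sum\beta\Big]\le Kn\sqrt{\log m}\,\frac{w}{\sigma_0},\qquad E\Big[1_{\mathcal G_2}\sum\theta\beta\Big]\le Kn\sqrt{\log m}\,\frac{\tilde w}{\sigma_0}.$$

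Proof: Let a convex set $X$ and a concave function $\phi$ depend only on $(c,d)$. Let $x^*$ be the maximizer of $\phi$ on $X\cap\{Ax\le b\}$, and let $x^j$ be the maximizer when constraint $j$ is deleted. Each is regarded as defined only if it exists and is unique.

We claim that at most $n+1$ of the $x^j$ violate their deleted constraints. Suppose $n+2$ of them do. By Radon's theorem they can be split into two groups whose convex hulls share a point $z\in X$. Each constraint is satisfied throughout at least one of the groups, so $Az\le b$. Among the $n+2$ points take an $x^j$ with the least value of $\phi$. Then $\phi(z)\ge\phi(x^j)$, and uniqueness gives $z=x^j$. This contradicts $Az\le b$.

Let $Z_\varepsilon$ be the number of indices $j$ with $0<b_j-a_j'x^*\le\varepsilon$ if $x^*$ is defined and lies in $S$, and zero otherwise. If $j$ is counted, then $x^j=x^*$ by convexity. The point $x^j$ is a function of the data other than $(a_j,b_j)$. Condition on those data and apply Lemma 2 to $\xi=a_j'x^j-b_j$, with $t=0$ and $H=\sqrt{2\log m}$. Summing over $j$ and using the claim, we obtain
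$$E[Z_\varepsilon\mid c,d]\le Kn\sqrt{\log m}\;\varepsilon/\sigma_0\qquad(\varepsilon\le\sigma_0/H). \tag{6.3}$$

For the first assertion take $X=\{d'x=t\}$ and $\phi=Q$, and write $Z_\varepsilon(t)$. A solution of (2.2) with $d'x=t$ maximizes $Q$ on $X\cap\{Ax\le b\}$. By (F3), applied to $c$, and Fubini's theorem, almost surely this maximizer is unique for almost every $t$.

At each breakpoint in the sum, consider the piece of edge 2 on which $0<(y)_j<\varepsilon$. For small $\varepsilon$ these pieces are disjoint and their points $x$ lie in $S$. On such a piece, $d'x$ covers an interval of length $\beta\varepsilon$. Moreover $x$ determines the whole solution there. For the tight rows are orthogonal to $x_2$ while $d'x_2\ne0$, so (2.2.1) determines $\theta$, and then (F2) determines $u$. Different pieces therefore have no $x$ in common, and for all small $\varepsilon$
$$\varepsilon\sum\beta\le\int_{-w}^{w}Z_\varepsilon(t)\,dt\qquad\text{on }\mathcal G_2.$$
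Fatou's lemma and (6.3) give the first assertion.

For the second take $X=\{Q\ge t\}$ and $\phi=d'x$. A solution of (2.2) with $\theta>0$ and $Q(x)=t$ is a maximizer, and (F3) is now applied to $d$. At the breakpoint, the derivative of $Q$ along edge 2 is
$$(c-Cx)'x_2=(A'u-\theta d)'x_2=-\theta\,d'x_2.$$
Thus $Q$ covers an interval of length $(1+o(1))\theta\beta\varepsilon$, and the same argument applies on $[-\tilde w,\tilde w]$. ∎

Let $\mathcal E(\theta,S)$ be the event that $\mathcal G_1$ holds, that $\theta$ is admissible, and that PQP has at $\theta$ a unique optimal solution, which lies in $S$. Let $\pi(\theta,S)$ be its probability.

**Lemma 4**

*Let $S$ be open, let $\omega(\theta)\ge0$ be lower semi-continuous, and let $H(\theta)\ge1$ be bounded and measurable. Then, with the sum over the breakpoints having admissible $\theta$ and $x\in S$,*
$$E\Big[1_{\mathcal G_1}\sum\omega(\theta)\alpha\Big]\le K\int_0^\infty\Big(nH\pi(\theta,S)+m\exp(-H^2/2)\Big)\frac{\omega(\theta)}{\tau(\theta)}\,d\theta.$$

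Proof: Fix $\theta$ and an index $i$. Condition on $(A,b)$ and on the part of $c_\theta$ orthogonal to $a_i$. By (F1), $\xi=a_i'c_\theta/\|a_i\|$ is normal with standard deviation at least $\tau/2$.

Let $J$ be the set of values of $\xi$ for which $\mathcal E(\theta,S)$ holds and constraint $i$ is tight at the optimum. Increasing $\xi$ from a value in $J$ adds a positive multiple of $a_i'x$ to the objective. The same point remains the unique optimum, $\theta$ remains admissible, and $(u)_i$ grows at the rate $1/\|a_i\|\ge1/3$. Hence $J$ is empty or is a half-line with a finite left end $t$, on which $(u)_i\ge(\xi-t)/3$. For $\varepsilon\le\eta/(6\sup H)$, Lemma 2 gives
$$\Pr\big(\mathcal E,\ 0<(u)_i\le\varepsilon\big)\le K\frac\varepsilon\tau\Big(H\Pr(\mathcal E,\ i\text{ is tight})+\exp(-H^2/2)\Big).$$
By (F2), the probabilities on the right sum over $i$ to at most $n\pi(\theta,S)$.

At each breakpoint in the sum, the piece of edge 1 on which $0<(u)_j<\varepsilon$ covers a $\theta$-interval of length $\alpha\varepsilon$. For small $\varepsilon$ these pieces are disjoint, and on them $\theta$ is admissible and $x\in S$. By (F2) and (F3), almost surely (2.2) has at most one solution for almost every $\theta$. Therefore
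$$1_{\mathcal G_1}\sum\omega\alpha\le\liminf_{\varepsilon\to0}\frac1\varepsilon\int_0^\infty\omega(\theta)\,1_{\mathcal E(\theta,S)}\,\#\{i:0<(u)_i\le\varepsilon\}\,d\theta,$$
and Fatou's lemma completes the proof. ∎

The feasible region may be unbounded, so we cover $\mathbb R^n$ by the open shells
$$S_r=\{x:\ r/4<\|(x,1)\|<r\},\qquad r=2,4,8,\dots$$
Each point lies in at most two of them. Put
$$g_0(r)=\min_{\lambda\in\Lambda}\max\{\lambda r,\ 1/(\lambda r)\},$$
so that $1\le g_0(r)\le r$. Let $g=g(\theta,r)$ equal $g_0(r)$ for $\theta<6$ and $r$ for $\theta\ge6$. The next lemma says that a large optimal solution is unlikely unless its norm is comparable to the reciprocal of an eigenvalue.

**Lemma 5**

$$\pi(\theta,S_r)\le KM^2g^{-1/5}.$$

Proof: Put $\delta=g^{-1/5}$. We may assume $\delta\le1/20$, and we have $r\ge\delta^{-5}$. Write the objective as $p'x-\frac12x'Bx$, where $p=c_\theta/(1+\theta)$ and $B=C/(1+\theta)$.

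If $\theta<6$, let $W$ be spanned by the eigenvectors of $C$ with eigenvalues at most $1/r$. By the definition of $g_0$, those eigenvalues are at most $\delta^5/r$ and all others are at least $\delta^{-5}/r$. If $\theta\ge6$, let $W=\mathbb R^n$.

Let $Y_1=(A,-b)$, and let $Y_2$ be $A$ with the row $-p'$ appended. Both are Gaussian with covariance at least $\eta^2I/8$. Let $Z$ be a non-empty compact set on which some coordinate is constantly $1$ or constantly $-1$, and put
$$\mu_k(Z)=\min_{z\in Z}\max_j(Y_kz)_j.$$
Adding $t$ to every entry of the corresponding column of $Y_k$ changes $\mu_k(Z)$ by $\pm t$. Condition on the part of $Y_k$ orthogonal to this direction. By (F1),
$$\Pr(|\mu_k(Z)|\le\varepsilon)\le K\sqrt m\,\varepsilon/\eta. \tag{6.4}$$

Consider three exceptional events:

(i) $\|p\|>1/\delta$.

(ii) $|\mu_1(Z)|\le3\sqrt n\,\delta$ for one of the $2n+1$ non-empty sets obtained from $\{(x,t):\|(x,t)\|_\infty\le1,\ t\ge0\}$ by fixing a coordinate at $1$ or $-1$.

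(iii) $|\mu_2(Z)|\le48\sqrt n\,\delta$ for one of the non-empty sets obtained in the same way from $\{z\in W:\|z\|_\infty\le1\}$.

Since $E\|p\|\le3D$, Markov's inequality and (6.4) bound their total probability by $KM^2\delta$. It remains to show that (iii) holds whenever $\mathcal E(\theta,S_r)$ holds and (i) and (ii) fail.

The program is feasible, so one of the sets in (ii) has $\mu_1(Z)\le0$, and hence $\mu_1(Z)<-3\sqrt n\,\delta$. Let $(\tilde x,\tilde t)$ attain this minimum. Since $|b_j|\le3$, the point $\tilde x/(\tilde t+\sqrt n\,\delta)$ is feasible, and its norm is at most $1/\delta$. Comparison with this point shows that the optimal solution $x$ satisfies
$$p'x-\tfrac12x'Bx\ge-2\delta^{-2}\ge-r\delta.$$
Hence $p'x\ge-r\delta$ and $x'Bx\le3r/\delta$.

Write $x=w+v$ with $w\in W$ and $v\perp W$. If $\theta<6$, then $\delta^{-5}\|v\|^2/(7r)\le3r/\delta$. If $\theta\ge6$, then $v=0$. In both cases $\|v\|\le5r\delta^2$, and so
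$$\|w\|\ge r/8,\qquad a_j'w\le3+15r\delta^2\le r\delta,\qquad -p'w\le6r\delta.$$
A set $Z$ in (iii) containing $w/\|w\|_\infty$ therefore has $\mu_2(Z)\le48\sqrt n\,\delta$.

For a lower bound take any $z\in Z$. If some $a_j'z$ is positive, then $\max_j(Y_2z)_j>0$. Otherwise $z$ is a feasible direction at $x$. For $\theta<6$, optimality then gives $p'z\le x'Bz\le\sqrt n\,\delta^5$. For $\theta\ge6$, admissibility gives $p'z\le0$. Thus $\mu_2(Z)\ge-\sqrt n\,\delta$, and (iii) holds. ∎

**Theorem 1**

*Under Assumption G, let $N$ be the number of breakpoints with admissible $\theta$ if $\mathcal G$ holds, and zero otherwise. Then*
$$E\,N\le KnL^{3/2}(\nu D/\sigma)^{1/2}.$$

Proof: Let $N_r$ count those of these breakpoints which have $x\in S_r$, and put $\omega_r(\theta)=1/(1+\theta/r)$. Lemma 3 applies to $S_r$ with $\sigma_0=\sigma r/8$, $w=Dr$ and $\tilde w=2r^2$. Summing over the breakpoints counted by $N_r$, we get
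$$E\sum\beta/\omega_r(\theta)\le Y:=Kn\sqrt L\,D/\sigma.$$
Lemma 4, with $H=\sqrt{2\log(mg)}$, gives $E\sum\omega_r\alpha\le K(U_r+U_r^*)$, where
$$U_r=\int_0^6F_r\frac{\omega_r}{\tau}\,d\theta,\qquad U_r^*=\int_6^\infty F_r\frac{\omega_r}{\tau}\,d\theta,\qquad F_r=nH\pi(\theta,S_r)+\frac1g.$$
By (6.2) and the Cauchy-Schwarz inequality,
$$E\,N\le\sum_rE\,N_r\le K\sqrt Y\sum_r\big(\sqrt{U_r}+\sqrt{U_r^*}\big). \tag{6.5}$$

For each $\lambda\in\Lambda$, the numbers $\max\{\lambda r,1/(\lambda r)\}$ lie in two geometric progressions of ratio 2. Hence, for $h\ge1$ and $a\in\{1,1/24\}$,
$$\sum_{r:\,g_0(r)\ge h}g_0(r)^{-a}\le Knh^{-a}. \tag{6.6}$$

Call $r$ *near* if $g\le M^{24}$, and *far* otherwise. Since $\sum_r\pi(\theta,S_r)\le2$, we have for every $\theta$
$$\sum_{r\text{ near}}F_r\le Kn\sqrt L. \tag{6.7}$$
For far $r$, Lemma 5 gives $\pi\le Kg^{-7/60}$, while $H\le Kg^{1/30}$. Thus
$$F_r\le Kng^{-1/12}\qquad(r\text{ far}). \tag{6.8}$$

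First let $\theta<6$. There are at most $K\nu L$ near values of $r$, and $\int_0^6d\theta/\tau\le KL$. By (6.7) and the Cauchy-Schwarz inequality,
$$\sum_{r\text{ near}}\sqrt{U_r}\le K\big(\nu L\cdot nL^{3/2}\big)^{1/2}.$$
By (6.8) and (6.6), the far values contribute at most $K\sqrt{nL}\;n/M\le K\sqrt{nL}$.

Now let $\theta\ge6$, so that $g=r$. We have $\int_6^\infty(\omega_r/\tau)\,d\theta\le\log(1+r/6)$. There are at most $KL$ near values, and for them $\omega_r\le\omega_{M^{24}}$. By (6.7) they contribute at most $K(L\cdot nL^{3/2})^{1/2}$ to $\sum\sqrt{U_r^*}$. The far values contribute at most $K\sum_r(nr^{-1/12}\log r)^{1/2}\le K\sqrt n$.

The sum in (6.5) is therefore at most $K\sqrt{\nu n}\,L^{5/4}$, which proves the theorem. ∎

**Theorem 2**

*The bounds (5.1) and (5.2) hold under the hypotheses stated with them.*

Proof: Here $d=\Delta c$ is fixed and $0<\theta<1$. The only properties of the data used in the relevant parts of Lemmas 3 to 5 are the following.

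- The first bound of Lemma 3 uses the normal law of the slacks, the bound on $d'x$, and a conditional density of $(c,b)$ given $(A,d)$. The event $\mathcal G_2$ can now be omitted.
- Lemma 4 uses that density, the bound $\|a_i\|\le3$, and the conditional Gaussian law of $c_\theta$. It now holds with $\tau=\eta$.
- Lemma 5 uses $\mathcal G_1$, the covariance bound for $Y_1$ and $Y_2$, and the bound on $E\|p\|$. Under (2.1) the last two hold for $\theta<1$.

Let $\omega$ be the indicator function of $(0,1)$. For (5.1), repeat the part $\theta<6$ of the last proof, with $Y=Kn\sqrt L\,\|\Delta c\|/\sigma$ and with $1/\eta$ in place of $\int_0^6d\theta/\tau$. This gives the second term of (5.1). By (2.1.2), $\mathcal G_1$ fails with probability at most $m^{-3n}$, and by (2.3) this adds at most 1.

For (5.2), omit $\mathcal G_1$ and take $S=\{\|x\|<R\}$, $\sigma_0=\sigma$ and $H=\sqrt{2\log m}$. Then
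$$E\sum\beta\le Kn\sqrt{\log m}\,R\|\Delta c\|/\sigma,\qquad E\sum\alpha\le Kn\sqrt{\log m}/\eta.$$
Now use (6.2) and the Cauchy-Schwarz inequality. ∎

The next lemma will let us transfer a little noise between the objective and the constraints.

**Lemma 6**

*Let $X$ be Gaussian with covariance $\Sigma\succeq I/4$. Let $z$ be an independent standard normal $n$-vector, and let $T$ be a linear map with $\|T\|^2\le1/(4n)$. Then $E\,\Phi(X)\le2E\,\Phi(X+Tz)$ for every measurable $\Phi\ge0$.*

Proof: The two vectors have the same mean, and $\Sigma^{-1}\succeq(\Sigma+TT')^{-1}$. The ratio of their densities is therefore at most
$$\det(I+T'\Sigma^{-1}T)^{1/2}\le(1+1/n)^{n/2}<2.\qquad∎$$

**Theorem 3**

*For every large $n$ there is a family satisfying Assumption G, with $n+1$ variables, $m\le Kn$, $D=1/\sigma\le K\sqrt{n\log n}$ and $\eta=\sigma/n$, for which*
$$E\,N\ge\frac{n^2}{K\sqrt{\log n}}.$$

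For these parameters Theorem 1 gives $K\nu^{1/2}n^{3/2}\log^2n$. Since $\nu\le n+2$, the exponent of $\nu$ in Theorem 1 cannot be lowered.

Proof: Put $m=K_2n$, $k=4\sqrt{\log m}$ and $D=1/\sigma=K_3k\sqrt n$, where first $K_2$ and then $K_3$ is chosen large. The variables are $(t,x)\in\mathbb R\times\mathbb R^n$. For a small $\varepsilon>0$ take
$$A=\sigma(-h,G),\quad c=(c_0,\eta z),\quad d=(d_0,q),\quad C=\operatorname{diag}(0,\varepsilon,\varepsilon^2,\dots,\varepsilon^n).$$
The entries of $G$, $h-ke$, $b/\sigma$, $z$, $q$, $(c_0-1)/\eta$ and $d_0+D/2$ are independent standard normal variables.

The event $\mathcal G$ fails with probability at most $m^{-3(n+1)}$. By (2.3), ignoring it changes the expectation by at most 1. With probability at least $1/2$,
$$k/2\le h_j\le2k\ \text{ for all }j,\qquad1/2\le c_0\le2,\qquad D/4\le-d_0\le D.$$
We fix such $h,c_0,d_0$.

Let $\mathcal O$ be the event that for all $x$
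$$\|Gx\|\le3\sqrt m\,\|x\|,\qquad\|(Gx)_+\|\ge\tfrac12\sqrt m\,\|x\|.$$
It is invariant under orthogonal transformations of $x$. For a fixed unit vector $x$, Gaussian concentration gives $\|(Gx)_+\|\ge0.6\sqrt m$ except with probability $\exp(-m/K)$. The usual bound on $\|G\|$ and a $1/30$-net of the sphere, of size $61^n$, then show that $\mathcal O$ fails with probability at most $\exp(-m/K)$. Here $K$ does not depend on the large constant $K_2$.

For $1\le i\le n/2$ let
$$P_i=\{x:\ Gx\le h,\ (x)_1=\dots=(x)_{i-1}=0\}.$$
On $\mathcal O$ these polytopes lie in the ball of radius $4k$. Call $(i,v)$ *marked* if $v$ is a non-degenerate vertex of $P_i$ which, for some $\mu$ with $\mu(v)_i>0$, maximizes $q'x-\mu(x)_i$ on $P_i$ with positive multipliers. Let $\Psi(G,q)$ be the number of marked pairs if $\mathcal O$ holds and $\|q\|\le2\sqrt n$, and zero otherwise.

*a) Marked pairs give breakpoints.* Take $t+\eta z'x/c_0$ as a new variable in place of $t$. This turns $c$ into $(c_0,0)$, leaves $C$ unchanged, and replaces $(G,q)$ by
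$$\tilde G=G+(\eta/c_0)hz',\qquad\tilde q=q-(\eta d_0/c_0)z.$$
The linear map of $z$ which occurs here has squared norm at most $K/n^2$. By Lemma 6, $E\,\Psi(\tilde G,\tilde q)\ge\frac12E\,\Psi(G,q)$. In the rest of part a) we omit the tildes.

Let $(i,v)$ be counted by $\Psi$, with tight set $I$ and multipliers $w>0$. Then $h_I'w=q'v-\mu(v)_i\le D/8$, so that
$$\theta=c_0/(-d_0-h_I'w)$$
lies in $(0,6)$. Fix this $\theta$, and impose (2.2.1)-(2.2.2) with $y=0$ on $I$ and $u=0$ off $I$. Use as unknowns $u_I$, $T=\varepsilon^it$ and $X_l=\varepsilon^{\min(i,l)}(x)_l$, and multiply the constraints in $I$ by $\varepsilon^i/\sigma$. As $\varepsilon\to0$ this square system converges to
$$\sum_{l\ge i}X_lG_{Il}=Th_I,\qquad-\sigma h_I'u_I=c_0+\theta d_0,$$
$$\sigma G_{Il}'u_I+1_{l\le i}\,X_l=\theta(q)_l\qquad(1\le l\le n),$$
where $G_{Il}$ is column $l$ of $G$ restricted to $I$.

The first equation gives $X_l=T(v)_l$ for $l\ge i$. Adding the last $n$ equations, with weights $(v)_l$, to the second gives
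$$T(v)_i^2=c_0+\theta d_0+\theta q'v.$$
This determines $T$, and then $u_I$ and the other $X_l$. So the limiting system is non-singular. Its solution has $u_I=\theta w/\sigma>0$ and $T=\theta\mu/(v)_i>0$. For $j\notin I$, the scaled slack $\varepsilon^i(y)_j$ tends to $\sigma T(h-Gv)_j>0$.

For small $\varepsilon$, each marked pair thus gives an edge which meets $0<\theta<6$ and on which $\theta$ varies. Different pairs have different sets $I$, and so give different edges. Since solutions are unique for almost every $\theta$, at most one of these edges extends down to $\theta=0$. Each of the others ends at a breakpoint with $0<\theta<6$, so there are at least $(\Psi-1)/2$ such breakpoints. By Fatou's lemma along a sequence $\varepsilon\to0$, it suffices to prove $E\,\Psi(G,q)\ge n^2/(Kk)$.

*b) Reduction to plane projections.* Project $P_i$ orthogonally on a fixed two-dimensional subspace of its linear span. Let $V_i$ be the expectation of $1_{\mathcal O}$ times the number of vertices of the image. By symmetry, $V_i$ does not depend on the subspace.

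Fix $q$, and use the plane spanned by the $i$th unit vector and $\bar q=(0,\dots,0,(q)_i,\dots,(q)_n)$. In the coordinates $(x)_i$ and $q'x$, the upper boundary of the polygon is the graph of a concave function. Almost surely every vertex on it between the highest vertex, inclusive, and the ray $\{(x)_i=0,\ q'x>0\}$ comes from a marked pair, with $\mu$ a generic supporting slope.

This ray makes an angle $\psi\ge|(q)_i|/\|q\|$ with $\bar q$. Reflection in the line through $\bar q$ preserves the law of the polygon. The arcs from the highest vertex to the ray and to its mirror image therefore have the same expected number of vertices. Together they cover the sector between the two rays, which by rotational symmetry contains $\psi V_i/\pi$ vertices on average. Averaging over $q$ gives
$$E\,\Psi(G,q)\ge\frac1{K\sqrt n}\sum_{i\le n/2}V_i. \tag{6.9}$$

*c) A lower bound for $V_i$.* Let $\Gamma$ be an independent standard Gaussian map from the span of $P_i$ to $\mathbb R^2$. Call an edge of $P_i$ *visible* if it is mapped into the boundary of $\Gamma P_i$. The expected number of visible edges, counted on $\mathcal O$, is $V_i$.

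With probability tending to one, the first row of $\Gamma$ has norm at least $\sqrt n/2$ and its normalization lies in $P_i$. The perimeter of $\Gamma P_i$ is then at least $\sqrt n$. For an edge with unit direction $r$, visibility depends only on the direction of $\Gamma r$ and on the restriction of $\Gamma$ to $r^\perp$. It is thus independent of $\|\Gamma r\|$, whose mean is less than 2. Hence the expected total length of the visible edges, counted on $\mathcal O$, is at least $\sqrt n/K$.

On the other hand, visible edges are short. On $\mathcal O$ every vertex has norm at most $4k$. The line through any edge has distance at least $k/K$ from the origin, because at least $n/4$ constraints are tight on it and $\|G\|\le3\sqrt m$.

Fix $\Gamma$ and the rows which define a point $v$ and a unit direction $r$ with these two properties. These data decide whether the edge leaving $v$ in direction $r$, if present, is visible. For any other row $G_j$, the pair $(G_jv/k,\,G_jr)$ is centered Gaussian with covariance between $I/K$ and $KI$. For $0<\ell\le8k$, the event
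$$h_j-\ell<G_jv\le h_j,\qquad1\le G_jr\le2$$
therefore has probability at least $\ell/(Kk)$. So, given that $v$ is feasible, the edge is longer than $\ell$ with probability at most $(1-\ell/(Kk))^{m-n}$. Its length, truncated at $8k$, has conditional mean at most $Kk/n$.

Sum over the at most $m(3K_2)^n$ choices of defining rows. Each edge is counted twice, and for large $K_2$ the complement of $\mathcal O$ adds at most 1 to the expected count. Thus
$$\sqrt n/K\le(Kk/n)(2V_i+1).$$
For large $n$ this gives $V_i\ge n^{3/2}/(Kk)$, and (6.9) completes the proof. ∎

**Theorem 4**

*Let QP be normalized and perturbed as in section 2. With probability one, the algorithm of section 3 ends with one of the following:*

*a) an optimal solution of QP;*

*b) a vector $\hat u\ge0$ with $A'\hat u=0$ and $b'\hat u<0$, so that QP is infeasible;*

*c) a feasible point and a vector $\hat x$ with $A\hat x\le0$, $C\hat x=0$ and $c'\hat x>0$, so that QP is unbounded.*

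*The expected number of pivots, over the perturbation and Step 0, is at most*
$$K\nu^{1/2}n^{5/4}\sigma^{-1/2}\log^{7/4}(m/\eta).$$

Proof: *Termination.* Both parametric programs are almost surely non-degenerate. By Lemma 1, $\theta+s$ decreases strictly along a run, and neither $\theta$ nor $s$ increases. Hence no breakpoint is passed twice.

Suppose a run stops at $\theta>0$ on a ray with direction $(0,\hat x,\hat u,\hat y)$. Lemma 1 gives $C\hat x=0$. Hence $A'\hat u=0$, $A\hat x=-\hat y\le0$ and $\hat u\ge0$. Complementarity along the ray gives $\hat u'y=u'\hat y=0$.

In Step 1, the decrease of $s$ means $f'\hat u>0$, while $\hat u'(b+tf)=\hat u'(Ax+y)=0$. This gives b). In Step 2 it means $d'\hat x<0$, while $(c+\theta d)'\hat x=(Cx+A'u)'\hat x=0$. This gives c).

If Step 1 reaches $t=0$, the columns of $x$ and of the positive components of $(u,y)$ form a basis. As the Hessian in (3.2) is zero, exactly $n$ multipliers are positive and their rows are independent. So Step 2 can start as described. If it reaches $\theta=0$, we have a).

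*Removal of the conditioning.* Let $N_1$ and $N_2$ be the numbers of pivots in the two runs. Let $E_0$ refer to the law in which $(d,f)$ is drawn once, without the test (3.1). Put $D=K_1\sqrt{n\log m}$, and let $\mathcal H$ be the event that
$$\|A_0+I\|\le\tfrac12,\qquad\|(a_j,b_j)\|\le2\ \text{ for all }j,\qquad\|c\|\le2, \tag{6.10.1}$$
$$\|d\|\le D,\qquad\|f_0\|\le1,\qquad|f_j|\le2\ \text{ for all }j. \tag{6.10.2}$$

The norm of a standard normal vector of dimension at most $n+1$, or of a standard normal matrix of order $n$, exceeds $2\sqrt n+h$ with probability at most $\exp(-h^2/2)$. We can therefore choose $K_1\ge8$, and then $K_0$, so that $\gamma\sigma\sqrt n\le1/2$, $6D\le1/\sigma$, and $\mathcal H$ fails with probability at most $m^{-3n}$ under $E_0$.

Given data satisfying (6.10.1), we have $\|A_0^{-1}\|\le2$. The components of $(A_0')^{-1}d$ then have mean $\gamma$ and standard deviation at most 2. Those of $f_*-A_*A_0^{-1}f_0$ have mean 1 and standard deviation at most $5\sigma$. So (3.1) holds with conditional probability at least $1/2$. With (2.3) this gives
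$$E(N_1+N_2)\le K+2E_0\big[(N_1+N_2)\,1_{\mathcal H}\,1_{(3.1)}\big]. \tag{6.11}$$

*The second run.* Under $E_0$, the centered vector $(A/\sigma,b/\sigma,c/\eta,d)$ is the image of a standard normal vector under a map $I+B$ with $\|B\|=\gamma\sigma\sqrt n\le1/2$. Thus (3.3) satisfies Assumption G, and $\mathcal H\subseteq\mathcal G$.

If $\mathcal H$ and (3.1) hold, then $(A_0')^{-1}c_\theta\ge(\theta-4)e>0$ for $\theta\ge6$. Every $\theta>0$ is then admissible. By Theorem 1, the contribution of $N_2$ to (6.11) is at most $KnL^{3/2}(\nu D/\sigma)^{1/2}$.

*The first run.* Let $\Phi(A,b,d,f)$ equal $N_1$ if (3.1) and the conditions of $\mathcal H$ not involving $c$ hold, and zero otherwise.

Put $\eta_1=\sigma/(10m)$. Take a standard normal $n$-vector $z$ and standard normal variables $\xi$ and $\zeta-4D$, independent of each other and of everything else. Write $\rho=1-\eta_1\xi$. Consider the auxiliary PQP in $n+1$ variables with
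$$\text{matrix }(A,-f),\quad\text{right side }b,\quad\text{Hessian }0,\quad\text{cost }(\eta_1z,-\rho)+\theta(d,\zeta). \tag{6.12}$$
Under $E_0$ it satisfies Assumption G with parameters $\sigma$, $\eta_1$ and $6D$. It has $\nu=1$, and $\log(m/\eta_1)\le KL$.

Let $\mathcal K$ be the event that $|\xi|\le1$ and $|\zeta-4D|\le1$. Its probability exceeds $1/4$. On $\mathcal K$ define
$$\tilde A=A-(\eta_1/\rho)fz',\qquad\tilde d=d+(\eta_1\zeta/\rho)z.$$
Fix $b,f,\xi,\zeta$ such that $\mathcal K$ holds and all $|f_j|\le2$. Then $(\tilde A/\sigma,\tilde d)=(A/\sigma,d)+Tz$, where
$$\|T\|^2=(\eta_1/\rho)^2\big(\|f\|^2/\sigma^2+\zeta^2\big)\le1/(5m).$$
Lemma 6 therefore gives
$$E_0\,\Phi(A,b,d,f)\le8E_0\big[1_{\mathcal K}\,\Phi(\tilde A,b,\tilde d,f)\big]. \tag{6.13}$$

Let $(t,x,u,y)$ be a breakpoint counted on the right of (6.13), and put $\lambda=f'u$. In the first run $s=-\lambda$, so $\lambda$ does not decrease. Its initial value is $f_0'(\tilde A_0')^{-1}\tilde d\ge-2D$. Hence $\lambda+\zeta\ge1$, and
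$$\theta=\rho/(\lambda+\zeta)$$
lies in $(0,3/2]$.

The point $(x,\ t+\eta_1z'x/\rho)$ has the slack vector $y$ in (6.12). From $\tilde A'u=\tilde d$ we get
$$A'(\theta u)=\eta_1z+\theta d,\qquad-f'(\theta u)=-\rho+\theta\zeta.$$
So this point, with multipliers $\theta u$, is a breakpoint of (6.12) with admissible $\theta$. Different breakpoints have different supports, and therefore different images.

The event $\mathcal G$ for (6.12) holds whenever $\mathcal H$ and $\mathcal K$ hold and $\|z\|\le1/\sigma$. On $\mathcal K$ it thus fails with probability at most $2m^{-3n}$, while $\Phi\le m^{3n}$ always. Theorem 1 and (6.13) now give
$$E_0\,\Phi\le K+KnL^{3/2}(D/\sigma)^{1/2}.$$

Inserting both estimates in (6.11), and using $D\le K\sqrt{nL}$, proves the theorem. ∎
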